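# Spurious Valleys in FP-Diffusion: The Exact Function-Space Barrier of Residual-Regularized Score Matching under Worst-Case Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

FP-Diffusion (Lai et al., 2023) adds the residual of the *score Fokker-Planck equation* (score FPE) to the score matching loss. The residual is quadratic in the score, so the objective is non-convex even before a network is introduced. We determine its worst-case barrier height in function space. We treat the population loss with the exact residual and no time-derivative taming term, for smooth forward processes with Lipschitz drift and score. Let $w$ be the score matching weight divided by the likelihood weight, and let $\kappa=\max_{t\le t'}w(t')/w(t)$. Every smooth, non-explosive field of finite loss can be deformed into the ground truth score without exceeding $\kappa$ times its loss. When $\kappa=1$, as for likelihood weighting, the objective is convex along explicit curves and has no spurious local minima. We then prove that the factor $\kappa$ cannot be improved for any weighting. The examples are one-dimensional and use strong regularization and a purpose-built nonlinear drift. Hence spurious valleys are absent for all drifts and regularization strengths if and only if $w$ is non-increasing.

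## 1. Introduction

Score-based generative models learn the scores of a data distribution at a continuum of noise levels (Song et al., 2021b). Lai et al. (2023) showed that these scores obey a nonlinear PDE, the score FPE, and proposed to penalize its residual during training. Their theory describes fields whose losses are already small. For example, their Proposition 4.5 identifies a field with zero residual and correct initial value as the ground truth, under a uniqueness hypothesis. They read this as uniqueness of the global minimum.

We ask how far such a statement can be improved. Is the ground truth also the only *local* minimum, and can it be reached without climbing? For score matching alone the answer is yes, because the loss is a convex quadratic in the field. The residual penalty removes this convexity, and the loss between two exact solutions can be arbitrarily large along a straight segment.

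**Our contributions.** We study the population objective over smooth, non-explosive fields, with the exact residual and without the taming term. The forward drift and the true score are smooth and Lipschitz. The worst case is governed by one number $\kappa\ge1$, the largest factor by which the weighting grows with time relative to likelihood weighting.

- **(a) Hidden convexity.** If $\kappa=1$, the objective is convex along explicit curves, in every dimension and at every regularization strength (Theorem 4.1). This covers the weighting chosen by Lai et al. (2023). For the squared residual and bounded score error, we also obtain a Polyak–Łojasiewicz inequality (Proposition 4.2).
- **(b) An upper bound.** For any weighting, a field of finite loss can reach the ground truth while its loss grows by a factor of at most $\kappa$ (Theorem 4.3).
- **(c) A matching lower bound.** For any weighting and any one-dimensional problem, we modify the forward drift so that, under strong regularization, some field must climb by a factor arbitrarily close to $\kappa$ (Theorem 5.1). The data and terminal distributions are unchanged.

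The drift in (c) is nonlinear. We do not decide whether such valleys occur for the variance exploding (VE) or variance preserving (VP) processes.

## 2. Background

Consider the forward SDE
$$dx(t)=f(x(t),t)\,dt+g(t)\,dW_t,\qquad t\in[0,T],$$
in $\mathbb R^D$, with marginal densities $q_t$ and score $s=\nabla\log q_t$. Time $0$ denotes the smallest noise level used in training. We call $(f,q_0)$ an *instance* if $f$ and $q$ are smooth, $q>0$, and $f,s$ are Lipschitz in $x$ (Assumption A.1).

For a smooth field $u(x,t)$, the score FPE residual is
$$\epsilon[u]=\partial_tu-\nabla\mathcal L[u],\qquad \mathcal L[u]=\tfrac12g^2\big(\operatorname{div}u+|u|^2\big)-f\cdot u-\operatorname{div}f .$$
We have $\epsilon[s]=0$ (Lai et al., 2023, Proposition 3.1). The objective is $\mathcal F=\mathcal J_{\rm SM}+\mathcal R$, where
$$\mathcal J_{\rm SM}(u)=\frac12\int_0^T\lambda(t)\,\mathbb E_{q_t}|u-s|^2\,dt,\qquad \mathcal R(u)=\alpha\int_0^T\rho(t)\,\mathbb E_{q_t}|\epsilon[u]|^m\,dt. \tag{1}$$
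Here $\alpha>0$, $m\ge1$, and $\lambda,\rho$ are continuous and positive. With $\rho=\lambda_{\rm FP}^m/(TD^m)$, this is the FP-Diffusion loss with taming coefficient $\beta=0$, normalized to vanish at $s$.

Define
$$w=\frac{\lambda}{g^2},\qquad \kappa=\max_{0\le t\le t'\le T}\frac{w(t')}{w(t)},\qquad K_t(u)=\frac12\int_0^tg^2(\tau)\,\mathbb E_{q_\tau}|u-s|^2\,d\tau .$$
Then $\mathcal J_{\rm SM}=\int_0^Tw\,dK_t$, and $\kappa=1$ exactly when $w$ is non-increasing. Likelihood weighting is the case $w\equiv1$.

A smooth field $u$ is *admissible* if its reverse SDE
$$dY_r=(g^2u-f)(Y_r,t-r)\,dr+g(t-r)\,dW_r,\qquad Y_0=x,\quad r\in[0,t], \tag{2}$$
does not explode for any $(x,t)$. Smooth fields of linear growth are admissible. Conservativity is not required.

We write $\mathbb E_{x,t}$ for expectation under Eq. (2) with $u=s$. Along this process we put
$$Z^u_r=\exp\Big(\int_0^r g\,(u-s)\cdot dW-\frac12\int_0^r g^2|u-s|^2\,dr'\Big),$$
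with integrands evaluated at $(Y_{r'},t-r')$.

For an admissible $u$ with $0<\mathcal F(u)<\infty$, the *barrier ratio* is
$$\operatorname{bar}(u)=\inf_{(u^\theta)}\ \sup_{\theta\in[0,1]}\frac{\mathcal F(u^\theta)}{\mathcal F(u)} .$$
The infimum runs over paths of admissible fields from $s$ to $u$ that are continuous in $L^1_{\rm loc}$. If $\operatorname{bar}(u)>1$, then $u$ lies in a *spurious valley*, a path component of a sublevel set that misses the global minimizer (cf. Venturi et al., 2019).

## 3. Curves along which the score FPE is linear

Take admissible fields $u^0,u^1$ and $\theta\in[0,1]$. Set
$$\bar u=(1-\theta)u^0+\theta u^1,\qquad c=\tfrac12\theta(1-\theta)g^2|u^1-u^0|^2 .$$
Expanding the square in $\mathcal L$ gives
$$\epsilon[\bar u]=(1-\theta)\epsilon[u^0]+\theta\epsilon[u^1]+\nabla c. \tag{3}$$
The last term causes the non-convexity. For example, let $u^0,u^1$ be the VE scores of two centered Gaussians with different variances. Both have zero residual, but $\nabla c\neq0$, so the loss at their midpoint tends to infinity with $\alpha$.

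We remove this term by taking the normalized geometric mean of the two reverse path measures. The corresponding field is
$$u^\theta=\bar u+\nabla\log h_\theta,\qquad h_\theta(x,t)=\mathbb E_{x,t}\big[(Z_t^{u^0})^{1-\theta}(Z_t^{u^1})^{\theta}\big]. \tag{4}$$

**Proposition 3.1.** *For any instance, let $u^0,u^1$ be admissible with finite $K_T$. Then Eq. (4) is a curve of admissible fields from $u^0$ to $u^1$, continuous in $C^\infty_{\rm loc}$ and in $L^2(q_t\,dx\,dt)$. It satisfies*
$$\epsilon[u^\theta]=(1-\theta)\epsilon[u^0]+\theta\epsilon[u^1], \tag{5}$$
$$K_t(u^\theta)=(1-\theta)K_t(u^0)+\theta K_t(u^1)+\mathbb E_{q_t}\log h_\theta(\cdot,t). \tag{6}$$
*Moreover, $\theta\mapsto K_t(u^\theta)$ is convex for every $t$.*

Thus the same correction makes the residual affine and keeps every initial portion of the score matching loss convex. All proofs are in Appendix B.

## 4. Implications for the loss landscape

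### 4.1 Hidden convexity

If $w$ is non-increasing, integration by parts expresses the score matching loss as a non-negative combination of the $K_t$:
$$\mathcal J_{\rm SM}=w(T)K_T+\int_0^TK_t\,d(-w)(t). \tag{7}$$

**Theorem 4.1.** *Suppose $\kappa=1$. For every instance, $\alpha>0$ and $m\ge1$, the objective $\mathcal F$ is convex along the curve (4) between any two admissible fields of finite loss. For $u^0=s$ and $u^1=u$,*
$$\mathcal F(u^\theta)\le\theta\,\mathcal F(u).$$
*Consequently, among admissible fields of finite loss, all sublevel sets are path-connected and $s$ is the only local minimizer.*

"Local" may refer to a strong topology: convergence in $C^\infty_{\rm loc}$, together with convergence of the field in $L^2(q)$ and of its residual in $L^m(q)$.

The correction in Eq. (4) is a gradient that vanishes at $t=0$. The theorem therefore also holds within the conservative fields, within the fields that are correct at $t=0$, and, by Eq. (5), within the exact solutions of the score FPE.

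### 4.2 A Polyak–Łojasiewicz inequality

For $m=2$, we measure steps in the Gauss–Newton distance
$$d(u,v)^2=\int_0^T\mathbb E_{q_t}\Big[\tfrac12\lambda|u-v|^2+\alpha\rho\,|\epsilon[u]-\epsilon[v]|^2\Big]dt .$$
The next result excludes saddle points in this distance among fields with bounded error.

**Proposition 4.2.** *Let $\kappa=1$ and $m=2$. For any instance, let $u$ be smooth, with $u-s$ bounded and $0<\mathcal F(u)<\infty$. Put $\Lambda=\frac12\int_0^Tg^2\sup_x|u-s|^2dt$. Along the curve from $u^0=s$ to $u^1=u$,*
$$\liminf_{\theta\uparrow1}\frac{\mathcal F(u)-\mathcal F(u^\theta)}{d(u,u^\theta)}\ \ge\ \frac{\sqrt{\mathcal F(u)}}{2+2\Lambda}.$$

The constant involves neither $\alpha$ nor any functional inequality for the data.

### 4.3 General weightings

**Theorem 4.3.** *For every weighting, instance, $\alpha>0$ and $m\ge1$, and every admissible $u$ with $0<\mathcal F(u)<\infty$, the curve from $u^0=s$ to $u^1=u$ satisfies $\mathcal F(u^\theta)\le\kappa\theta\,\mathcal F(u)$. In particular, $\operatorname{bar}(u)\le\kappa$.*

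## 5. Spurious valleys of maximal height

Theorem 4.3 uses a single curve in an infinite-dimensional space, so one might expect a better path to exist. Our main result shows that in general none does. The obstruction is an entire hyperplane on which the loss is high.

**Theorem 5.1.** *Fix $g,\lambda,\rho$ and $m\ge1$, a one-dimensional instance $(f^\circ,q_0)$, and numbers $0<\kappa'<\kappa$ and $F_0>0$. For every sufficiently large $\alpha$, there are an instance $(f,q_0)$ with the same terminal density $q_T$, an admissible field $u^*$ of finite loss, a continuous linear functional $\ell$ on $L^1_{\rm loc}$, and $A>0$, such that for this instance:*

1. *$\ell(u^*-s)>A$;*
2. *every smooth $u$ with $\ell(u-s)=A$ has $\mathcal F(u)\ge\kappa'\mathcal F(u^*)$;*
3. *every admissible $u$ with $\ell(u-s)\ge A$ has $\mathcal F(u)\ge F_0$.*

When $\kappa'>1$, a continuous descent path from $u^*$ cannot cross the hyperplane. Its loss stays above the prescribed level $F_0$.

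Every path from $u^*$ to $s$ meets the hyperplane, so Theorems 4.1, 4.3 and 5.1 give the following.

**Corollary 5.2.** *Fix $g,\lambda,\rho$ and $m\ge1$. The supremum of $\operatorname{bar}(u)$ over all instances, all $\alpha>0$, and all admissible $u$ with $0<\mathcal F(u)<\infty$ equals $\kappa$. Spurious valleys are absent for all instances and all $\alpha$ if and only if $\lambda/g^2$ is non-increasing.*

**Idea of the construction.** In quantile coordinates, choosing the drift amounts to choosing a heat conductivity on $(0,1)$. Where the conductivity is large, the exponentiated error potential is averaged, at a cost in score matching. Where it is extremely small, the residual is almost free and the potential can be shifted.

We arrange these two operations into a finite circuit. At $u^*$, nearly all of the cost falls at an early time with low weight. The circuit forces every field on the hyperplane to pay almost the same cost at a later time with high weight.

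## 6. Related work and discussions

The bounds of Lai et al. (2023), Deveney et al. (2023) and Shi et al. (2024) relate Fokker-Planck residuals to the errors of a model. They do not address local minima. Niemann et al. (2026) report that a stronger penalty can produce a larger residual in trained networks. Under likelihood weighting, Theorem 4.1 rules out function-space local minima of Eq. (1) as a cause of such behavior.

The closest landscape results we know concern variational data assimilation. Cox (2012; 2013) studies uniqueness and non-uniqueness of critical points for Burgers-type equations when the PDE is imposed exactly and the initial value is optimized. Bai et al. (2026) exploit the convex geometry of path laws for stochastic control objectives that are non-convex in the drift.

Several of our ingredients are known:

- Likelihood-weighted score matching is a path-space relative entropy (Song et al., 2021a).
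- The potential $c$ in Eq. (3) is the Feynman-Kac weight that Skreta et al. (2025) use to sample geometric averages of exact diffusion marginals.
- Doob transforms and the convexity of log-partition functions are classical. Related convex structure for Hamilton–Jacobi equations underlies mean field games (Lasry & Lions, 2007).
- Kingma & Gao (2023) use an integration by parts like Eq. (7) to interpret *non-decreasing* $w$ as evidence lower bounds with data augmentation. Our condition is the opposite one, and only multiples of likelihood weighting satisfy both.

To our knowledge, the resulting convexity of the FP-Diffusion objective and the matching construction are new.

Our upper bounds concern function space, and a finite network may introduce further minima. They do not cover the taming term, or the extra variance term produced by placing a Hutchinson estimate inside the norm.

## 7. Conclusion

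For residual-regularized score matching in function space, the worst barrier ratio over smooth Lipschitz instances and regularization strengths is exactly $\kappa$. Likelihood weighting lies on the boundary of the benign class. Whether valleys occur when $\kappa>1$ for linear drifts, or for small $\alpha$, remains open.

## A. Theoretical assumptions

**Assumption A.1.** The function $g$ is smooth and positive on $[0,T]$. Both $f$ and $q$ are smooth on $\mathbb R^D\times[0,T]$, and $q>0$. Both $f$ and $s$ are globally Lipschitz in $x$, uniformly in $t$.

Besides the Feynman-Kac formula, interior parabolic estimates and the comparison principle, we use three standard facts.

**(i) Marginals.** For a Lipschitz drift, a probability solution of the Fokker-Planck equation is determined by its initial value (Bogachev et al., 2015, Chapter 9). In particular, Eq. (2) with $u=s$ and $Y_0\sim q_t$ has $Y_r\sim q_{t-r}$ (Anderson, 1982).

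**(ii) Girsanov's theorem.** The probability that Eq. (2) stays in a ball equals $\mathbb E_{x,t}[Z^u_t;\ Y\text{ stays in the ball}]$. Hence $u$ is admissible if and only if $\mathbb E_{x,t}Z^u_t=1$ for all $(x,t)$.

**(iii) Harnack's inequality** (Moser, 1964). Let $a$ be smooth and positive on a closed rectangle $O\times[t-2r,t+2r]$, and let $O'$ be the middle half of $O$. There is $C$ such that every positive solution of $\psi_t=\frac12(a\psi_y)_y$ on the rectangle satisfies $\psi(y',t')\le C\psi(y'',t'')$ whenever $y',y''\in O'$, $t',t''\in[t-r,t+r]$ and $t''-t'\ge r/2$.

## B. Proofs and discussions

### B.1 Proof of Proposition 3.1

**Lemma B.1.** *Let $v$ be a smooth field and $U$ a smooth function bounded above. Then $h(x,t)=\mathbb E_{x,t}[Z^v_t\exp(\int_0^tU\,dr)]$ is smooth and positive, and*
$$\partial_th=\tfrac12g^2\Delta h+(g^2v-f)\cdot\nabla h+Uh,\qquad h(\cdot,0)=1. \tag{8}$$
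*The field $u=v+\nabla\log h$ is admissible, and*
$$\epsilon[u]=\epsilon[v]+\nabla U,\qquad Z^u_t=\frac{Z^v_t\exp(\int_0^tU\,dr)}{h(Y_0,t)}. \tag{9}$$

*Proof.* Restrict the expectation to paths that stay in the ball of radius $R$. By Girsanov and Feynman-Kac, the resulting function $h_R$ solves Eq. (8) in the ball. It increases to $h$ and is at most $\exp(T\sup U^+)$. Interior estimates, valid up to $t=0$ because the initial value is smooth, bound all derivatives of $h_R$ locally uniformly. So $h$ is smooth and solves Eq. (8). It is positive by definition.

Eq. (8) gives $\mathcal L[u]=\mathcal L[v]+\partial_t\log h-U$, which proves the first identity. Itô's formula gives
$$d\log h(Y_r,t-r)=g\nabla\log h\cdot dW-\big[\tfrac12g^2|\nabla\log h|^2+g^2(v-s)\cdot\nabla\log h+U\big]dr .$$
The right side equals $d\log Z^u-d\log Z^v-U\,dr$. Integration proves the second identity. It follows that $\mathbb E_{x,t}Z^u_t=1$. ∎

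**Lemma B.2.** *If $u$ is admissible and $Y_0\sim q_t$, then $K_t(u)=\mathbb E[-\log Z^u_t]$ in $[0,\infty]$.*

*Proof.* The expectation is defined because $(\log Z^u_t)^+\le Z^u_t$. Write $\log Z^u=M-\frac12\langle M\rangle$, so that $\mathbb E\langle M\rangle_t=2K_t(u)$. If this is finite, then $\mathbb EM_t=0$ and the claim follows.

Otherwise let $\tau_n=t\wedge\inf\{r:\langle M\rangle_r\ge n\}$. Since $Z^u$ is a martingale, conditional Jensen gives
$$\tfrac12\mathbb E\langle M\rangle_{\tau_n}=\mathbb E[-\log Z^u_{\tau_n}]\le\mathbb E[-\log Z^u_t].$$
Letting $n\to\infty$ shows that both sides of the claim are infinite. ∎

*Proof of Proposition 3.1.* We have $(Z_t^{u^0})^{1-\theta}(Z_t^{u^1})^\theta=Z_t^{\bar u}\exp(-\int_0^tc\,dr)$. Apply Lemma B.1 with $v=\bar u$ and $U=-c$. It gives admissibility and, with Eq. (3), proves Eq. (5). Admissibility of the endpoints gives $h_0=h_1=1$, and Hölder's inequality gives $h_\theta\le1$.

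By Eq. (9),
$$-\log Z_t^{u^\theta}=-(1-\theta)\log Z_t^{u^0}-\theta\log Z_t^{u^1}+\log h_\theta(Y_0,t).$$
Let $Y_0\sim q_t$. The first two terms on the right are integrable, the third is non-positive, and the left side has an integrable negative part. Thus every term is integrable, and Lemma B.2 proves Eq. (6). Convexity follows because $\log h_\theta$ is convex in $\theta$, again by Hölder.

The integrand defining $h_\theta$ is dominated by $Z_t^{u^0}+Z_t^{u^1}$, so $h_\theta$ is pointwise continuous in $\theta$. The interior estimates are uniform in $\theta$, which gives continuity in $C^\infty_{\rm loc}$.

Finally, $\theta\mapsto K_T(u^\theta)$ is upper semicontinuous by convexity and lower semicontinuous by Fatou's lemma. Pointwise convergence together with convergence of norms gives continuity in $L^2$. ∎

### B.2 Proofs of Theorems 4.1 and 4.3

By Eq. (5), $\mathcal R(u^\theta)$ is convex in $\theta$. If $\kappa=1$, then Eq. (7) and Proposition 3.1 show that $\mathcal J_{\rm SM}(u^\theta)$ is convex too. Since $\mathcal F$ vanishes only at $s$, Theorem 4.1 follows.

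For general $w$, the function $w^*(t)=\max_{t'\ge t}w(t')$ is non-increasing and satisfies $w\le w^*\le\kappa w$. With $u^0=s$ we have $K_t(u^\theta)\le\theta K_t(u)$. Applying Eq. (7) to $w^*$ gives
$$\mathcal J_{\rm SM}(u^\theta)\le\int w^*\,dK_t(u^\theta)\le\theta\int w^*\,dK_t(u)\le\kappa\theta\,\mathcal J_{\rm SM}(u).$$
Also $\mathcal R(u^\theta)=\theta^m\mathcal R(u)$. This proves Theorem 4.3. ∎

### B.3 Proof of Proposition 4.2

Write $e=u-s$, $\eta=1-\theta$, $h=h_\theta$ and $\|v\|_t^2=\frac12\int_0^tg^2\mathbb E_{q_\tau}|v|^2d\tau$. Since $e$ is bounded, $u$ and $\bar u$ are admissible. Since $\int c\,dr\le\eta\Lambda$, we have $e^{-\eta\Lambda}\le h\le1$, and so $0\le1-h\le\eta\Lambda$.

Let $Y_0\sim q_t$ and $N_r=h(Y_r,t-r)$. Then $N_t=1$ and
$$dN=(ch-\theta g^2e\cdot\nabla h)\,dr+g\nabla h\cdot dW .$$
Let $\tau_n$ be the first time that $\int_0^rg^2|\nabla h|^2$ reaches $n$, capped at $t$. Put $G_n^2=\frac12\mathbb E\int_0^{\tau_n}g^2|\nabla h|^2dr$. Itô's formula for $(1-N)^2$ and Cauchy–Schwarz give
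$$G_n^2\le\tfrac12\mathbb E(1-N_{\tau_n})^2+\eta^2\Lambda\|e\|_t^2+2\eta\Lambda\|e\|_tG_n .$$
The first term tends to zero by bounded convergence. Solving the quadratic inequality gives $\|\nabla h\|_t\le\eta(2\Lambda+\frac12)\|e\|_t$.

Now $u^\theta-u=-\eta e+\nabla h/h$. For small $\eta$ we therefore have $\|u^\theta-u\|_t\le\eta(2+2\Lambda)\|e\|_t$ for all $t$. Eqs. (5) and (7) yield
$$d(u,u^\theta)\le\eta(2+2\Lambda)\sqrt{\mathcal F(u)}.$$
Theorem 4.1 gives $\mathcal F(u)-\mathcal F(u^\theta)\ge\eta\mathcal F(u)$, which completes the proof. ∎

### B.4 Proof of Theorem 5.1

#### Step 1: Quantile coordinates

For a one-dimensional instance, let $y=Q(x,t)\in(0,1)$ be the distribution function of $q_t$. Define the *conductivity* by $a(y,t)=g^2(t)q_t(x)^2$.

For a smooth field $u$, define its *potential* $\varphi$ by $\partial_x[\varphi(Q(x,t),t)]=u-s$. It is unique up to a function of $t$. Put $\psi=e^\varphi$, and define $V$ by either of the equivalent equations
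$$\varphi_t=\tfrac12(a\varphi_y)_y+\tfrac12a\varphi_y^2+V,\qquad \psi_t=\tfrac12(a\psi_y)_y+V\psi. \tag{10}$$

The Fokker-Planck equation gives $\partial_tQ=-fq+\frac12g^2\partial_xq$, and we have $a_y=2g^2\partial_xq$. By the chain rule, the operator $\partial_t-\frac12g^2\partial_x^2-(g^2s-f)\partial_x$ becomes $\partial_t-\frac12\partial_y(a\,\partial_y)$. Subtracting $\epsilon[s]=0$ from $\epsilon[u]$ now gives $\epsilon[u]=qV_y$. Therefore
$$K_t(u)=\frac12\int_0^t\!\!\int_0^1a\varphi_y^2,\qquad \mathcal R(u)=\int_0^T\!\!\int_0^1\omega|V_y|^m,\qquad \omega=\alpha\rho g^{-m}a^{m/2}. \tag{11}$$

Let $a^\circ$ be the conductivity of $(f^\circ,q_0)$.

**Lemma B.3.** *Let $a$ be smooth, positive, and equal to $a^\circ$ outside a compact subset of $(0,1)\times(0,T)$. Then $a$ is the conductivity of an instance with the same $q_0$ and $q_T$.*

*Proof.* Let $X^\circ(y,t)$ be the original quantile function, and set
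$$X(y,t)=X^\circ(y,t)+g(t)\int_0^y\big(a^{-1/2}-(a^\circ)^{-1/2}\big)dy'.$$
Then $X_y=g/\sqrt a$, and $X(\cdot,t)$ maps $(0,1)$ diffeomorphically onto $\mathbb R$. Let $q_t$ be the image of Lebesgue measure, and define $f(X,t)=\partial_tX+\frac12g^2s(X,t)$. The continuity equation for $X$ is exactly the Fokker-Planck equation with drift $f$.

Far to the left, $(f,s)$ equals the original pair $(f^\circ,s^\circ)$. Far to the right it equals $(f^\circ(x-b(t),t)+b'(t),\ s^\circ(x-b(t),t))$ for a smooth function $b$. So $f$ and $s$ are Lipschitz, and fact (i) shows that the $q_t$ are the marginals. Finally, $X=X^\circ$ at $t=0$ and $t=T$. ∎

#### Step 2: A finite circuit

Fix integers $n\ge2$ and $N\ge1$, a number $A>7n$, and $\mu=1/20$. Split $I=(3/8,5/8)$ from left to right into intervals $I_1,I_2,I_3,I_4$ of lengths
$$\mu e^{-A},\qquad \mu(1-e^{-A}),\qquad 2\mu,\qquad 2\mu.$$
Let $p_0=3/8$, and let $p_1$ be the midpoint of $I_2\cup I_3$. Let $p_2\in I_3$ have a fraction $n/(n+1)$ of $I_3$ on its left.

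A *state* is a bounded function $z$ on $I$. There are two kinds of gates.

- $\mathrm{Shift}(p)$ adds an arbitrary real number $b$ to $z$ on $(p_0,p)$. It has no cost.
- $\mathrm{Avg}(J)$ replaces $z$ on the interval $J$ by $\log(|J|^{-1}\int_Je^z)$. Its *cost* is the resulting increase of $\int_Iz$, which is non-negative.

The circuit has five stages:

1. $\mathrm{Avg}(I)$.
2. $N$ rounds of $\mathrm{Shift}(p_1)$ followed by $\mathrm{Avg}(I_2\cup I_3)$.
3. $N$ rounds of $\mathrm{Shift}(p_2)$ followed by $\mathrm{Avg}(I_3)$.
4. The *early gate* $\mathrm{Avg}(I_1\cup I_2)$.
5. The *late gate* $\mathrm{Avg}(I)$.

After stage 3, the state has a constant value $z_i$ on each $I_i$. We call $L=z_1-z_2$ the *gap*.

**Lemma B.4.**

*(a) For any initial state and shifts with $L=A$, the late gate costs at least $\mu(A/n-6)$.*

*(b) If $N$ is large, there are shifts with the following properties from the initial state $0$. The gap exceeds $A$. The early gate costs at most $\mu A/(n-1)+1$, and all other gates together cost at most $1$. The final state is a constant of modulus at most $1$.*

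*Proof.* The gates commute with adding constants, so assume the state is $0$ after stage 1.

Suppose a round shifts a fraction $\pi$ of its interval $J$ by $b$. Then the value on $J$ increases by $\log(1-\pi+\pi e^b)=\pi b+E$, and the cost is $|J|E$. Here $0\le E\le b^2/8$, because the second derivative in $b$ lies in $[0,1/4]$.

Let $H_1,H_2$ be the sums of the shifts in stages 2 and 3, and let $E_1,E_2$ be the corresponding sums of the errors $E$. Then $z_4=0$ and
$$z_1=H_1+H_2,\qquad z_2=\tfrac12H_1+E_1+H_2,\qquad z_3=\tfrac12H_1+E_1+\tfrac n{n+1}H_2+E_2 .$$
Consequently,
$$(n+1)z_3-nz_2=L+2E_1+(n+1)E_2\ \ge\ L. \tag{12}$$
The early gate produces the value
$$z'=z_2+\log\big(1-e^{-A}+e^{L-A}\big)$$
at cost $\mu(z'-z_2-e^{-A}L)$. The late gate produces
$$\bar z=\log\big((e^{z'}+2e^{z_3}+2)/5\big)$$
at cost $\mu(5\bar z-z'-2z_3)$.

(a) If $L=A$, Eq. (12) gives $z'\le(1+1/n)z_3-A/n+\log2$. Also $\bar z\ge z_3^+-\log(5/2)$. The late cost is therefore at least
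$$\mu\Big(\frac An+5z_3^+-\big(3+\tfrac1n\big)z_3-5\log\tfrac52-\log2\Big)\ge\mu\Big(\frac An-6\Big).$$

(b) Put $L^*=nA/(n-1)$. Use equal shifts within each stage, with totals $H_1=2L^*$ and $H_2=-(1+1/n)L^*$. As $N\to\infty$, we have $E_1,E_2\to0$, and hence
$$L\to L^*>A,\qquad z_2\to-\frac A{n-1},\qquad z_3\to0 .$$
Since $L^*-A=A/(n-1)$, the limits of $z'$ and $\bar z$ lie in $[0,\log2]$. In the limit, the rounds cost nothing, the early gate costs at most $\mu(A/(n-1)+\log2)$, and the late gate costs at most $5\mu\log2$. All claimed bounds thus hold for large $N$. ∎

#### Step 3: Choice of parameters and conductivity

By continuity of $w$, there are two disjoint closed time intervals in $(0,T)$ with $w\le w_1$ on the earlier one, $w\ge w_2$ on the later one, and $w_2/w_1>\kappa'$. These are the *windows* of the early and late gates.

Choose $n$ with $\frac{w_2}{w_1}\cdot\frac{n-1}{n}>\kappa'$. Define
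$$B=w_2\mu\Big(\frac An-7\Big),\qquad B^*=\frac{w_1\mu A}{n-1}+3\max w+2,$$
and take $A$ so large that
$$B\ge\kappa'B^*\qquad\text{and}\qquad B\ge\kappa F_0. \tag{13}$$
Fix $N$ and shifts $b_1,\dots,b_{2N}$ from Lemma B.4(b). Fix $\gamma>0$ with $4\gamma\sum_k|b_k|^m\le1$.

Give the remaining gates disjoint closed windows in $(0,T)$, in the order of the circuit. Reserve one further window $\mathcal T_*$, without a gate, between stages 3 and 4. Choose $0<t_-<t_+<T$ with all windows inside $(t_-,t_+)$, and set
$$\mathcal B=[\tfrac14,\tfrac34]\times[t_-,t_+],\qquad \mathcal B'=(\tfrac15,\tfrac45)\times(t_-/2,T).$$
Constants below may depend on all these choices. They do not depend on $\alpha$ or on the small parameter $\delta$ introduced next.

*Averaging gates.* For each gate $\mathrm{Avg}(J)$, fix a non-zero smooth bump $\zeta\ge0$ supported in its window. Take $\chi_\delta\in C_c^\infty(J;[0,1])$ equal to $1$ at distance at least $\delta$ from the endpoints of $J$. On $\mathcal B$, put
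$$a=\delta+\delta^{-1}\sum_{\text{averaging gates}}\chi_\delta(y)\zeta(t).$$
Extend $a$ to a smooth positive function that equals $a^\circ$ outside a compact subset of $\mathcal B'$.

*Shift gates.* A gate $\mathrm{Shift}(p)$ with window $\mathcal T$ has two *holes*,
$$(p_0-\delta,p_0+\delta)\times\operatorname{int}\mathcal T\qquad\text{and}\qquad(p-\delta,p+\delta)\times\operatorname{int}\mathcal T.$$
In each hole, replace $a=\delta$ by $\delta(1-(1-\sigma)\nu)$. Here $\sigma\in(0,1]$, and $\nu\in C_c^\infty(\text{hole};[0,1])$ equals $1$ on a smaller rectangle. The two holes of a gate use translates of the same profile, so they have the same *capacity*
$$\inf\Big\{\iint\omega v^m:\ v\in C_c^\infty(\text{hole}),\ v\ge0,\ \iint v=1\Big\}.$$
This is continuous in $\sigma$ and tends to $0$ as $\sigma\to0$. At $\sigma=1$ it exceeds $\gamma$ once $\alpha$ is large. We choose $\sigma$ so that it equals $\gamma$. Lemma B.3 then turns $a$ into an instance.

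Outside the holes, $a$ does not depend on $\alpha$. By Eq. (11) and Hölder's inequality, there is a threshold $\alpha(\delta)$ above which the construction is possible and
$$\mathcal R(u)\le B\quad\Longrightarrow\quad\iint_{([1/10,\,9/10]\times[0,T])\setminus\text{holes}}|V_y|\le\delta. \tag{14}$$
We always take $\alpha\ge\alpha(\delta)$.

If $\mathcal R(u)\le B$, then each hole satisfies $\iint|V_y|\le(B/\gamma)^{1/m}$. This follows by approximating $|V_y|$ in $L^m$ in the definition of capacity. Add a function of $t$ to $\varphi$ so that $V(5/8,t)=0$. Then
$$\int_0^T\sup_{[1/10,\,9/10]}|V|\,dt\le\int_0^T\!\!\int_{1/10}^{9/10}|V_y|\le M_0:=1+4N(B/\gamma)^{1/m}. \tag{15}$$

#### Step 4: Every field of bounded loss follows the circuit

The first lemma prevents a field from exploiting the tails of $q_t$.

**Lemma B.5.** *If $u$ is smooth and $\mathcal F(u)\le B$, then $|\varphi|\le C$ on $\mathcal B$ after adding a constant to $\varphi$.*

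*Proof.* On $\Omega=((\frac1{10},\frac9{10})\times(0,T))\setminus\overline{\mathcal B'}$ we have $a=a^\circ$. Around any point of $\Omega$, take a closed rectangle $O\times[t-2r,t+2r]\subset\Omega$ centered at that point.

Let $\tilde\psi$ solve $\tilde\psi_t=\frac12(a^\circ\tilde\psi_y)_y$ on the rectangle, with the parabolic boundary values of $\psi$. Comparison and Eq. (15) give $e^{-M_0}\le\psi/\tilde\psi\le e^{M_0}$.

Fix a smooth probability density $\chi$ supported in the middle half $O'$ of $O$, and let $P(t')=\int\chi\varphi(\cdot,t')$. Harnack's inequality for $\tilde\psi$ gives
$$P(t-r)-C\le\varphi\le P(t+r)+C\qquad\text{on }O'\times[t-\tfrac r2,t+\tfrac r2].$$
Since $\iint a\varphi_y^2\le2B/\min w$, Eq. (10) gives
$$P(t+r)-P(t-r)=\iint\big(\chi V-\tfrac12\chi'a\varphi_y+\tfrac12\chi a\varphi_y^2\big)\le C .$$
Thus every point of $\Omega$ has a fixed neighborhood on which the oscillation of $\varphi$ is bounded.

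The parabolic boundary of $[\frac16,\frac56]\times[t_-/4,t_+]$ is a compact connected subset of $\Omega$. After adding a constant, $|\varphi|\le C$ on it. Comparison for $\psi$ gives $|\varphi|\le C+M_0$ inside, whatever the conductivity is there. ∎

**Lemma B.6.** *Let $\delta_j\to0$ and $\alpha_j\ge\alpha(\delta_j)$. Suppose the corresponding potentials satisfy $V(5/8,\cdot)=0$ and*
$$\sup_{\mathcal B}|\varphi|+\iint_{\mathcal B}\big(a\varphi_y^2+|V_y|\big)\le C,\qquad \iint_{\mathcal B\setminus\text{holes}}|V_y|\to0 .$$
*Along a subsequence, there is a run of the circuit with these properties:*

1. *At each time up to $t_+$ that is after the first gate and not interior to a gate window, $\varphi(\cdot,t)$ converges in $L^2(I)$ to the current state.*
2. *A gate $\mathrm{Shift}(p)$ with window $\mathcal T$ has shift $\lim\int_{\mathcal T}V(y_0,t)\,dt$, for any $y_0\in(p_0,p)$.*
3. *The lower limit of the increase of $K_t$ over the late window is at least the cost of the late gate.*

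*Proof.* We begin with a local estimate. Fix $\chi\in C_c^\infty((\frac14,\frac34);[0,1])$. Consider a time interval $[t',t'']\subset[t_-,t_+]$, possibly depending on $j$, on which $a\le\delta$ on $\operatorname{supp}\chi'$. Suppose $v_j(t)$ is bounded in $L^1$ and
$$\int_{t'}^{t''}\sup_{\operatorname{supp}\chi}|V-v_j|\,dt\to0.$$
For a constant $c_0$, the bounded function $\xi=\psi\exp(-\int_{t'}^tv_j)-c_0$ solves
$$\xi_t=\tfrac12(a\xi_y)_y+(V-v_j)(\xi+c_0).$$
Test this equation against $\chi$ and against $\chi\xi$. By Cauchy–Schwarz, the terms containing $\chi'$ are $O(\sqrt\delta)$. Hence
$$\int\chi\xi(t'')=\int\chi\xi(t')+o(1),\qquad \int\chi\xi^2(t'')\le\int\chi\xi^2(t')+o(1). \tag{16}$$

We now proceed through the circuit by induction. Since $\varphi$ is bounded, local $L^2$ convergence of $\psi$ on each interval of constancy implies convergence of $\varphi$ in $L^2(I)$.

*Between gates.* Take $v_j=0$, with $\chi$ supported in an interval where the state equals $\log c_0$. The second estimate in (16) shows that the state persists.

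*At a shift gate.* Choose $\chi$ in the same way, with support avoiding $p$. To the right of $p$ use $v_j=0$, and to the left use $v_j=V(y_0,\cdot)$. For large $j$, no hole separates $\operatorname{supp}\chi$ from the respective reference point $5/8$ or $y_0$, so (16) applies. Along a subsequence, $\int_{\mathcal T}V(y_0,t)\,dt$ converges. The state is then shifted by this limit on $(p_0,p)$.

*At a gate $\mathrm{Avg}(J)$.* Outside $\bar J$ the state persists as before. Let $c_0$ be the limit of $|J|^{-1}\int_J\psi$ at the start of the window. For the first gate, pass to a subsequence so that this limit exists.

Take $v_j=0$, and take $\chi=1$ near $\bar J$ with support within distance $r$ of $J$. The first estimate in (16) shows that $\int_J\psi$ changes by $O(r)+o(1)$ during the window. Since $r$ is arbitrary, the change is $o(1)$.

The energy bound gives $\iint\zeta\chi_\delta\psi_y^2\le C\delta$. So at some time $t_j$ in the window, the oscillation of $\psi$ is $O(\sqrt\delta)$ on the part of $J$ at distance at least $\delta$ from its endpoints. It follows that $\psi(\cdot,t_j)\to c_0$ in $L^2(J)$. The second estimate in (16), followed by $r\to0$, carries this convergence to the end of the window. This proves properties 1 and 2.

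For property 3, use the same $\chi$ with $J=I$ on the late window $[t',t'']$. By Eqs. (10) and (11),
$$K_{t''}-K_{t'}\ge\frac12\iint\chi a\varphi_y^2=\Big[\int\chi\varphi\Big]_{t'}^{t''}+\iint\big(\tfrac12\chi'a\varphi_y-\chi V\big).$$
The right side equals the cost of the gate plus $O(r)+o(1)$. Let $r\to0$. ∎

#### Step 5: The hyperplane

Define
$$\ell(u-s)=\frac1{|\mathcal T_*|}\int_{\mathcal T_*}\Big(\frac1{|I_1|}\int_{I_1}\varphi\,dy-\frac1{|I_2|}\int_{I_2}\varphi\,dy\Big)dt .$$
Spatial differences of $\varphi$ are integrals of $u-s$. Thus $\ell$ integrates $u-s$ against a bounded, compactly supported kernel, and it is continuous on $L^1_{\rm loc}$.

We claim that for all small $\delta$, all $\alpha\ge\alpha(\delta)$ and all smooth $u$,
$$\ell(u-s)=A\quad\Longrightarrow\quad\mathcal F(u)\ge B. \tag{17}$$
Otherwise there are counterexamples with $\delta_j\to0$. Eqs. (11), (14) and (15) and Lemma B.5 verify the hypotheses of Lemma B.6. By bounded convergence on $\mathcal T_*$, the limiting run has gap $A$. Lemmas B.4(a) and B.6 give
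$$\liminf_j\mathcal F(u_j)\ge w_2\mu(A/n-6)>B,$$
which is a contradiction.

#### Step 6: A point in the valley

For the $k$-th shift gate, choose a test function $v_k$ for the capacity of its left hole with $\iint\omega v_k^m\le2\gamma$. Let $\tilde v_k$ be its translate to the right hole. Put
$$U(y,t)=\sum_{k=1}^{2N}b_k\int_0^y(v_k-\tilde v_k)(y',t)\,dy' .$$
This function is smooth and compactly supported, and $U(5/8,t)=0$.

Apply Lemma B.1 with $v=s$ and with $U$ written in the variable $x$. We obtain an admissible field $u^*$ whose potential has $\psi=h$ and $V=U$. In particular,
$$\mathcal R(u^*)\le4\gamma\sum_k|b_k|^m\le1 .$$
The formula for $h$ gives $|\varphi|\le M_1:=\sum_k|b_k|$ everywhere, and $\varphi=0$ before the first shift. Lemma B.2 and Eq. (9) give
$$K_t(u^*)=\int_0^1\varphi(y,t)\,dy-\int_0^t\!\!\int_0^1U\ \le\ 2M_1. \tag{18}$$
So Lemma B.6 applies along any sequence $\delta_j\to0$ with $\alpha_j\ge\alpha(\delta_j)$. The limiting run is the one from Lemma B.4(b), and the limit of $\ell(u^*-s)$ exceeds $A$.

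Next we show that $\varphi\to0$ outside $\bar I$ for $t\le t_+$. Fix $y_0\in(\frac14,\frac34)\setminus\bar I$. For small $\delta$, we have $\psi_t=\frac\delta2\psi_{yy}$ on a fixed rectangle $[y_0-r,y_0+r]\times[t_-,t_+]$, with initial value $1$. Comparing $\pm(\psi-1)$ with
$$e^{M_1}r^{-2}\big((y-y_0)^2+\delta(t-t_-)\big)$$
gives $|\psi(y_0,t)-1|\le C\delta$ for $t\le t_+$. On the side of $y_0$ away from $I$, we have $U=0$. Stopping the reverse process when its quantile reaches $y_0$ extends the bound to that whole side, by the strong Markov property.

The $k$-th shift gate contributes exactly $b_k(p-p_0)$ to $\iint U$. This is also its contribution to the integral of the circuit state. By Eq. (18), at every window endpoint $K_t(u^*)$ therefore converges to the total cost of the gates completed so far.

Let $t_e$ be the end of the late window. After $t_e$ we have $U=0$, so $\int_0^1\psi\,dy$ is constant by the Markov property and fact (i). Jensen's inequality gives
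$$K_T(u^*)-K_{t_e}(u^*)\le\log\int_0^1\psi(y,t_e)\,dy-\int_0^1\varphi(y,t_e)\,dy .$$
The limit of $\varphi(\cdot,t_e)$ takes only the values $0$ and $\bar z$. Hence the limit of the right side is at most $|\bar z|\le1$.

Weighting the early window by $w_1$ and all other times by $\max w$, we obtain
$$\limsup\mathcal J_{\rm SM}(u^*)\le w_1\Big(\frac{\mu A}{n-1}+1\Big)+2\max w .$$
The sequence was arbitrary. Thus, for all small $\delta$ and all $\alpha\ge\alpha(\delta)$,
$$\ell(u^*-s)>A\qquad\text{and}\qquad\mathcal F(u^*)\le B^*. \tag{19}$$

#### Step 7: Conclusion

Fix $\delta$ for which Eqs. (17) and (19) hold, and let $\alpha\ge\alpha(\delta)$. Claim 1 is part of Eq. (19). Claim 2 follows from Eqs. (13), (17) and (19).

For claim 3, let $u$ be admissible with finite loss and $\ell(u-s)\ge A$. The curve of Theorem 4.3 meets the hyperplane at some $\theta$, so
$$B\le\mathcal F(u^\theta)\le\kappa\,\mathcal F(u).$$
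By Eq. (13), $\mathcal F(u)\ge F_0$. ∎
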